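\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bLP}{\beta^{\mathrm{LP}}}
\DeclareMathOperator{\Sort}{Sort}
\DeclareMathOperator{\Ramp}{Ramp}

\begin{document}

\title[Near-Linear Formulations for $k$-Delete Recoverable Robustness]
{Near-Linear Formulations for $k$-Delete Recoverable Robust $0$--$1$ Problems
Under Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a $k$-delete recoverable robust problem, one selects a feasible subset of
$n$ items, up to $\Gamma$ item costs then increase, and up to $k$ selected
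items may finally be dropped. The known mixed-integer linear formulations,
including the extended formulation of Beck, B\"using, and Ljubi\'c (2026), have
at least quadratic size in the worst case. We give an exact formulation with
$O(n\log(k+\Gamma+2))$ variables, constraints, and nonzero coefficients. It
holds for arbitrary feasible sets and real costs, and it needs neither
additional integer variables nor big-$M$ constants. For integer recovery costs
of at most $C$, we give a second formulation, of size $O(n\log n\log^2 C)$,
whose linear relaxation is at least as strong as that of the extended
formulation. We also solve the adversarial problem in $O(n\log n)$ time. The
results carry over to recoverable robust knapsack constraints and to two-stage
robust selection.
\end{abstract}

\keywords{Recoverable robustness, Budgeted uncertainty, Mixed-integer
programming, Extended formulations, Sorting networks}
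\subjclass[2020]{90C11, 90C17, 90C27}

\maketitle

\section{Introduction}

Many plans have to be fixed before their costs are known, although a few
commitments can still be canceled later. A network operator may leave some
connections without an upgrade, and a maintenance planner may call off some
tasks. Recoverable robustness \citep{LLMS09} takes such limited corrections
into account at the planning stage. Budgeted uncertainty \citep{BS03} restricts
the scenarios to those in which at most $\Gamma$ costs deviate.

One reason for the popularity of budgeted uncertainty is that it hardly
enlarges a model. A single-stage problem with $n$ uncertain costs needs only
$O(n)$ further continuous variables and constraints. So far, this feature has
been lost once recovery is allowed. \citet{BBL26} study general $0$--$1$
problems in which up to $k$ chosen items may be deleted after the costs are
revealed. The smallest of their four reformulations add $\Theta(n^2)$ variables
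and constraints in the worst case, even for $k=\Gamma=1$. Their Theorem~2, the
\emph{extended formulation}, performs best in their experiments. It contains
one copy of the single-stage model for each of up to $2n+1$ cost thresholds.

In this paper, we show that the thresholds can share their variables. This
improves that theorem in two ways.
\begin{enumerate}
\item For arbitrary real data, there is an exact formulation of size
  $O(n\log(k+\Gamma+2))$ whose additional variables are all continuous
  (Theorem~\ref{thm:sorting}). This size is optimal up to a constant factor for
  bounded $k$ and $\Gamma$, and up to a logarithmic factor in general.
\item For integer recovery costs of at most $C$, there is such a formulation of
  size $O(n\log n\log^2C)$ whose linear programming (LP) relaxation is at least
  as strong as that of the extended formulation (Theorem~\ref{thm:multi}). For
  polynomially bounded costs, the worst-case size thus drops from $\Theta(n^2)$
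  to $O(n\log^3n)$ with no loss in the LP bound.
\end{enumerate}
Both results rest on a min-max identity (Proposition~\ref{prop:ramp}) by which
a single vector of $n$ numbers certifies the worst case at all thresholds. The
identity also solves the adversarial problem in $O(n\log n)$ time
(Theorem~\ref{thm:adv}).

\subsection*{Related Literature}

Deletion of $k$ items under budgeted uncertainty was studied for knapsack
constraints by \citet{BKK11} and \citet{BGKK19}, who derive a formulation of
quadratic size. \citet{BBL26} treat objective uncertainty over arbitrary
feasible sets. For two-stage robust selection, which is a special case,
\citet{CGKZ18} give a compact formulation and an $O(n^2)$ algorithm for the
adversarial problem. That problem is NP-hard \citep{GLW22}; see \citet{GHW26}
for a recent overview. We are not aware of an earlier subquadratic formulation
for any of these models.

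We use several known tools. The linear relaxation of a sorting network is due
to \citet{Goe15}, who used it to describe the permutahedron. Other applications
in optimization are given by \citet{LW14} and \citet{HR24}. Our second
formulation uses the disjunctive construction of \citet{Bal98}. The way in
which it summarizes the items that are constant on an interval follows the
divide-and-conquer idea of \citet{Epp94} for offline spanning tree problems.

\subsection*{Outline}

Section~\ref{sec:problem} states the problem and recalls the extended
formulation. Section~\ref{sec:reform} contains the min-max identity and the two
new formulations. Section~\ref{sec:adv} treats the adversarial problem, and
Section~\ref{sec:conclusion} lists open questions. Three technical lemmas are
proved in the appendix.

\section{Problem Statement and Connections to Other Problem Classes}
\label{sec:problem}

We write $[m]=\{1,\dots,m\}$, $\xi^+=\max\{\xi,0\}$, and
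$v(A)=\sum_{i\in A}v_i$, and $\circ$ denotes the entrywise product. For
$v\in\R^m$ and an integer $j\ge0$, let
\[
  T_j(v)=\max\{v(A): A\subseteq[m],\ |A|\le j\}.
\]
Note that $T_j(v)=T_j(v^+)$. Let $v_{[j]}$ be the $j$th largest entry of $v^+$,
with $v_{[j]}=0$ for $j>m$. We often use the standard identity
\citep{BS03,OT03}
\begin{equation}\label{eq:dual}
  T_j(v)=\min_{w\ge0}\Big\{jw+\sum_{i=1}^m(v_i-w)^+\Big\},
  \quad\text{attained at } w=v_{[j+1]}.
\end{equation}

Let $n\ge2$, $N=[n]$, $\emptyset\ne X\subseteq\{0,1\}^n$, and
$k,\Gamma\in\{0,\dots,n\}$. Item $i$ has a first-stage cost $f_i\in\R$, a
nominal recovery cost $a_i\ge0$, and a deviation $d_i\ge0$. The last two are
called $\bar c_i$ and $\Delta c_i$ by \citet{BBL26}. We set $b_i=a_i+d_i$ and
number the items so that $b_1\ge\dots\ge b_n$. A scenario is a set
$U\subseteq N$ with $|U|\le\Gamma$. Its costs are $c^U_i=b_i$ for $i\in U$ and
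$c^U_i=a_i$ otherwise. The $k$-delete recoverable robust problem is
\begin{equation}\label{eq:problem}
  \min_{x\in X}\ f^\top x+\beta(x),\qquad
  \beta(x)=\max_{|U|\le\Gamma}\big\{(c^U)^\top x-T_k(c^U\circ x)\big\}.
\end{equation}

The \emph{size} of a linear system is its total number of variables,
constraints, and nonzero coefficients, including right-hand sides. A system
\emph{describes} a polyhedron if its solution set projects onto it. A
\emph{formulation} is a linear system in $x$, $\eta$, and further continuous
variables that, for every $x\in\{0,1\}^n$ and $\eta\in\R$, is solvable if and
only if $\eta\ge\beta(x)$. Minimizing $f^\top x+\eta$ subject to a formulation
and $x\in X$ solves Problem~\eqref{eq:problem}. The constraints defining $X$
are not counted in the size.

\subsection{The Extended Formulation}

We recall the threshold representation of \citet[Proposition~2]{BBL26}. For
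$\nu\ge0$ and $x\in[0,1]^n$, let
\begin{align*}
  d_i(\nu)&=\min\{b_i,\nu\}-\min\{a_i,\nu\}=\big(d_i-(b_i-\nu)^+\big)^+,\\
  \Phi(x,\nu)&=\max_{|U|\le\Gamma}\Big\{\sum_{i\in N}\min\{c_i^U,\nu\}x_i-k\nu\Big\}\\
  &=\sum_{i\in N}\min\{a_i,\nu\}x_i+T_\Gamma(d(\nu)\circ x)-k\nu .
\end{align*}
For fixed $U$, the expression in braces is piecewise linear in $\nu$, has its
breakpoints in $\V=\{0\}\cup\{a_i,b_i:i\in N\}$, and is eventually
nonincreasing. Hence, we may define
\[
  \bLP(x)=\max_{\nu\in\V}\Phi(x,\nu)=\max_{\nu\ge0}\Phi(x,\nu).
\]
Applying \eqref{eq:dual} to $T_k(c^U\circ x)$ gives
\begin{equation}\label{eq:threshold}
  \beta(x)=\bLP(x)\quad\text{for all }x\in\{0,1\}^n.
\end{equation}
It also shows that $\beta(x)=\Phi(x,\nu)$ for $\nu=(c^U\circ x)_{[k+1]}$
whenever $U$ is a worst-case scenario for $x$.

The extended formulation \citep[Theorem~2]{BBL26} applies \eqref{eq:dual} to
$T_\Gamma(d(\nu)\circ x)$ separately for every $\nu\in\V$:
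\begin{equation}\label{eq:extended}
\begin{aligned}
  &\eta\ge\sum_{i\in N}\min\{a_i,\nu\}x_i+\Gamma w^\nu+\sum_{i\in N}z_i^\nu-k\nu,
    &&\nu\in\V,\\
  &w^\nu+z_i^\nu\ge d_i(\nu)x_i,\quad w^\nu\ge0,\quad z_i^\nu\ge0,
    &&i\in N,\ \nu\in\V.
\end{aligned}
\end{equation}
Its size is $\Theta(n|\V|)$. For $x\in[0,1]^n$, it is solvable if and only if
$\eta\ge\bLP(x)$.

\subsection{Connections to Knapsack and Selection Problems}

A formulation models the function $\beta$ itself, so it can be used wherever
$\beta$ occurs. If $a$ and $d$ are read as weights, an upper bound on
$\beta(x)$ is the recoverable $\Gamma$-robust knapsack constraint of
\citet{BKK11}.

In two-stage robust selection with discrete budgeted uncertainty
\citep{CGKZ18}, at most $p$ items are bought at known prices. The purchase is
completed to $p$ items once the scenario is revealed. Let $x_i=1$ mean that
item $i$ is \emph{not} bought in the first stage. The second stage then buys
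all of these items except for the $n-p$ most expensive ones, so its worst-case
cost is $\beta(x)$ with $k=n-p$. All results below therefore apply to both
problems.

\section{Reformulations}
\label{sec:reform}

\subsection{One Certificate for All Thresholds}

We first need a linear substitute for sorting. Call $A\subseteq[m]$
\emph{$K$-close} if it arises from an initial segment $[P]$, $0\le P\le m$,
either by removing at most $K$ elements or by adding at most $K$ elements. The
next lemma adapts the construction of \citet{Goe15} to such sets. It is proved
in Appendix~\ref{app:sort}.

\begin{lemma}\label{lem:sort}
For all integers $m,K\ge1$, there is a linear system of size $O(m\log(K+1))$ in
$v,\hat v\in\R^m$ and further variables, written $\hat v\in\Sort_K(v)$, with
the following properties.
\begin{enumerate}
\item Every solution satisfies $v(A)\le\hat v_1+\dots+\hat v_{|A|}$ for all
  $K$-close sets $A$.
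\item For every $v$, there is a solution in which $\hat v$ is a rearrangement
  of $v$. If $K\ge m$, this rearrangement can be taken to be nonincreasing.
\end{enumerate}
\end{lemma}

For $K=m$, every set is $K$-close, and we simply write $\Sort(v)$. For an empty
vector, the system is void.

Now fix real numbers $\tau_1\ge\dots\ge\tau_m$ and $\gamma\in\{0,\dots,m\}$.
For a vector $e\in\R^m_{\ge0}$ of \emph{heights}, consider the \emph{ramps}
\[
  r_i(\nu)=e_i-(\tau_i-\nu)^+,\qquad i\in[m].
\]
Ramp $i$ rises with slope one up to its \emph{breakpoint} $\tau_i$ and is
constant afterward. To compute $T_\gamma(r(\nu))$ for all $\nu$ at once, we
split each $\tau_i$ into two parts, sort the two lists of parts separately, and
add them up again with an offset of $\gamma$ positions. Formally, we write
$(s_0,\dots,s_m)\in\Ramp_{\gamma,\tau}(e)$ for the system
\begin{equation}\label{eq:ramp}
\begin{gathered}
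  p\ge e,\qquad \hat p\in\Sort_{\gamma+1}(p),\qquad
  \hat q\in\Sort_{\gamma+1}(\tau-p),\\
  s_0=\hat p([\gamma]),\qquad s_l=\hat p_{\gamma+l}+\hat q_l,\quad l\in[m],
\end{gathered}
\end{equation}
where $\hat p_i=0$ for $i>m$. It is linear in $e$ and the new variables, and
its size is $O(m\log(\gamma+2))$.

\begin{proposition}\label{prop:ramp}
Let $e\in\R^m_{\ge0}$.
\begin{enumerate}
\item Let $\nu\in\R$ and $U\subseteq[m]$ with $|U|\le\gamma$, and set
  $j=|\{i\notin U:\tau_i>\nu\}|$. Every solution of \eqref{eq:ramp} satisfies
  \[
    \sum_{i\in U}r_i(\nu)+\sum_{i=1}^m(\tau_i-\nu)^+
    \le s_0+\sum_{l=1}^j(s_l-\nu).
  \]
  In particular, every solution satisfies
  \begin{equation}\label{eq:minmax}
    T_\gamma(r(\nu))+\sum_{i=1}^m(\tau_i-\nu)^+\le s_0+\sum_{l=1}^m(s_l-\nu)^+ .
  \end{equation}
\item There is a solution of \eqref{eq:ramp} for which \eqref{eq:minmax} holds
  with equality for all $\nu\in\R$ simultaneously.
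\end{enumerate}
\end{proposition}

\begin{proof}
(i) The set $H=\{i:\tau_i>\nu\}$ is an initial segment. Let $B=H\setminus U$,
so that $|B|=j$ and $|H\cup U|=j+|U|$. Choose $A$ with
$H\cup U\subseteq A\subseteq[m]$ and $|A|=\min\{m,j+\gamma\}$. Both
$H\setminus B$ and $A\setminus H$ have at most $\gamma$ elements, so
Lemma~\ref{lem:sort}(i) applies to $A$ and $B$. Using $p\ge e\ge0$, we obtain
\begin{align*}
  s_0+\sum_{l=1}^j(s_l-\nu)
  &=\sum_{l=1}^{|A|}\hat p_l+\sum_{l=1}^{j}\hat q_l-j\nu
   \ge p(A)+\sum_{i\in B}(\tau_i-p_i-\nu)\\
  &\ge e(U)+\sum_{i\notin U}(\tau_i-\nu)^+
   =\sum_{i\in U}r_i(\nu)+\sum_{i=1}^m(\tau_i-\nu)^+ .
\end{align*}

(ii) Let $w(\nu)=r(\nu)_{[\gamma+1]}\ge0$. Each function $r_i^+$ is
nondecreasing and $1$-Lipschitz, and hence so is the order statistic
$w(\cdot)$. Define
\begin{equation}\label{eq:certificate}
  p_i=\max\{e_i,w(\tau_i)\},\qquad i\in[m].
\end{equation}
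By Lemma~\ref{lem:sort}(ii), we can extend $p$ to a solution of \eqref{eq:ramp}
in which $\hat p$ and $\hat q$ are rearrangements of $p$ and $\tau-p$. Fix
$\nu$ and write $w=w(\nu)$. We claim that, for all $i$,
\begin{equation}\label{eq:item}
  (p_i-w)^++(\tau_i-p_i-\nu+w)^+=(r_i(\nu)-w)^++(\tau_i-\nu)^+ .
\end{equation}

First, let $\nu\ge\tau_i$. Then $p_i\ge w(\tau_i)\ge w-(\nu-\tau_i)$, so the
second term on each side vanishes. The first terms agree because
$w(\tau_i)\le w$ and $r_i(\nu)=e_i$.

Second, let $\nu<\tau_i$. Then $p_i\ge w(\tau_i)\ge w$, so the left-hand side
is $\max\{p_i-w,\tau_i-\nu\}$. Since $w(\tau_i)-w\le\tau_i-\nu$, this equals
$\max\{e_i-w,\tau_i-\nu\}$, which is the right-hand side. This proves
\eqref{eq:item}.

We have $s_0\le\gamma w+\sum_{l\le\gamma}(\hat p_l-w)^+$ and
$(s_l-\nu)^+\le(\hat p_{\gamma+l}-w)^++(\hat q_l-\nu+w)^+$ for $l\in[m]$. The
entries $\hat p_i=0$ with $i>m$ contribute nothing because $w\ge0$. Summing and
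using \eqref{eq:item} gives
\[
  s_0+\sum_{l=1}^m(s_l-\nu)^+
  \le\gamma w+\sum_{i=1}^m(r_i(\nu)-w)^++\sum_{i=1}^m(\tau_i-\nu)^+ .
\]
By \eqref{eq:dual}, this is the reverse of \eqref{eq:minmax}.
\end{proof}

\subsection{Sorting-Based Formulation}

Take $\tau=b$, $\gamma=\Gamma$, and $e=d\circ x$. For binary $x$ and $\nu\ge0$,
we have $r(\nu)^+=d(\nu)\circ x$, so Proposition~\ref{prop:ramp} accounts for
the deviations. One more sorting step accounts for the nominal costs and
eliminates the thresholds.

Let $\omega\in\R^{2n}$ list the numbers $b_1,\dots,b_n,a_1,\dots,a_n$ in
nonincreasing order, with $b_1,\dots,b_n$ appearing in this order. Let
$v(s,x)\in\R^{2n}$ arise from $\omega$ by replacing each entry $b_i$ with $s_i$
and each entry $a_i$ with $a_i(1-x_i)$.

\begin{theorem}\label{thm:sorting}
The system
\begin{subequations}\label{eq:sorting}
\begin{align}
  &s\in\Ramp_{\Gamma,b}(d\circ x),\qquad
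   \hat v\in\Sort_{k+\Gamma+1}(v(s,x)),\\
  &t_0=a^\top x+s_0,\qquad t_l=t_{l-1}+\hat v_l,\quad l\in[2n],\\
  &\eta\ge t_l-T_{k+l}(\omega),\quad l\in\{0,\dots,2n\},\label{eq:sorting-eta}
\end{align}
\end{subequations}
is a formulation of size $O(n\log(k+\Gamma+2))$. Hence,
Problem~\eqref{eq:problem} is solved by minimizing $f^\top x+\eta$ subject to
\eqref{eq:sorting} and $x\in X$.
\end{theorem}

\begin{proof}
The numbers $T_{k+l}(\omega)$ are constants, so the system is linear. Its size
follows from Lemma~\ref{lem:sort}. Fix $x\in\{0,1\}^n$. Since
$\min\{a_i,\nu\}=a_i-(a_i-\nu)^+$, we have, for all $\nu\ge0$,
\begin{equation}\label{eq:phi}
\begin{split}
  \Phi(x,\nu)={}&a^\top x+\sum_{i\in N}(1-x_i)(a_i-\nu)^+
   +\Big(T_\Gamma(r(\nu))+\sum_{i\in N}(b_i-\nu)^+\Big)\\
  &-k\nu-\sum_{i=1}^{2n}(\omega_i-\nu)^+ .
\end{split}
\end{equation}

Suppose first that $\eta\ge\beta(x)$. Choose $s$ as in
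Proposition~\ref{prop:ramp}(ii), and let $\hat v$ be a rearrangement of
$v(s,x)$ as in Lemma~\ref{lem:sort}(ii). Given $l$, let $\nu=\omega_{[k+l+1]}$.
Bounding each $\hat v_i$ by $\nu+(\hat v_i-\nu)^+$ and using \eqref{eq:dual},
we get
\begin{align*}
  t_l&\le a^\top x+s_0+l\nu+\sum_{i\in N}(s_i-\nu)^+
      +\sum_{i\in N}(1-x_i)(a_i-\nu)^+,\\
  T_{k+l}(\omega)&=(k+l)\nu+\sum_{i=1}^{2n}(\omega_i-\nu)^+ .
\end{align*}
Equality in \eqref{eq:minmax}, together with \eqref{eq:phi}, yields
$t_l-T_{k+l}(\omega)\le\Phi(x,\nu)\le\beta(x)\le\eta$. Thus \eqref{eq:sorting}
is solvable.

Conversely, consider any solution of \eqref{eq:sorting}. Let $U^*$ be a
worst-case scenario for $x$, and let $\nu=(c^{U^*}\circ x)_{[k+1]}$. Then
$\beta(x)=\Phi(x,\nu)$, and at most $k$ items satisfy $x_i=1$ and $a_i>\nu$.
Choose $U$ with $|U|\le\Gamma$ and $\sum_{i\in U}r_i(\nu)=T_\Gamma(r(\nu))$,
and set
\[
  j=|\{i\notin U:b_i>\nu\}|,\qquad Z=\{i:x_i=0,\ a_i>\nu\},\qquad l=j+|Z|.
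\]
Consider the $l$ positions of $\omega$ that hold $b_1,\dots,b_j$ and the $a_i$
with $i\in Z$. They arise from the initial segment $\{i:\omega_i>\nu\}$ by
removing at most $\Gamma$ positions of entries $b_i$ and at most $k$ positions
of entries $a_i$. Lemma~\ref{lem:sort}(i) and Proposition~\ref{prop:ramp}(i)
therefore give
\begin{align*}
  t_l-l\nu&\ge a^\top x+\sum_{i\in Z}(a_i-\nu)+s_0+\sum_{i=1}^j(s_i-\nu)\\
  &\ge a^\top x+\sum_{i\in N}(1-x_i)(a_i-\nu)^+
     +T_\Gamma(r(\nu))+\sum_{i\in N}(b_i-\nu)^+ .
\end{align*}
By \eqref{eq:dual}, we also have
$T_{k+l}(\omega)\le(k+l)\nu+\sum_i(\omega_i-\nu)^+$. Now \eqref{eq:sorting-eta}
and \eqref{eq:phi} imply $\eta\ge\Phi(x,\nu)=\beta(x)$.
\end{proof}

If $k<n$ and all $a_i$ are positive, then $\beta$ depends on every $x_i$, so
every formulation has size $\Omega(n)$. This gives the optimality statements
made in the introduction.

The LP relaxation of \eqref{eq:sorting} can be weaker than that of
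\eqref{eq:extended}. For $a=b=(2,1)$, $k=1$, $\Gamma=0$, and $x=(1/2,1)$, we
have $\bLP(x)=1/2$. However, $s=(0,2,1)$ and $\hat v=(2,1,1,0)$ allow $\eta=0$.
The next formulation avoids this loss.

\subsection{Multiscale Formulation}

In this subsection, all $a_i$ and $b_i$ are integers in $[0,C]$, where $C\ge2$.
Our goal is a system that implies $h_\nu\ge T_\Gamma(d(\nu)\circ x)$ for all
$\nu\in\V$ and all fractional $x$, and that allows equality for binary $x$.

The difficulty is that $d_i(\nu)x_i$ has slope $x_i$, whereas a ramp has slope
one. We repair this by giving each unselected item a low artificial ramp. This
does no harm on an interval on which the adversary has enough high ramps to
choose from. On any other interval, the adversary takes all high ramps. We can
then cut off their tops and pass to a finer scale.

We need two technical lemmas, which are proved in Appendix~\ref{app:hinge}. The
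second is the usual construction of \citet{Bal98}.

\begin{lemma}\label{lem:hinge}
Let $V$ be a nonempty set of integers in an interval of length $W\ge1$, and let
$\mu=m+|V|$. The polyhedron
\[
  \Big\{(s,h)\in\R^m\times\R^V:\ h_\nu\ge\sum_{j=1}^m(s_j-\nu)^+,\ \nu\in V\Big\}
\]
has a description of size $O(\mu\log(\mu+1)\log(W+1))$.
\end{lemma}

\begin{lemma}\label{lem:balas}
Let $P^1,P^2$ be nonempty polyhedra with descriptions of sizes
$\sigma_1,\sigma_2$, both contained in a polyhedron $E\subseteq\R^m$. Then some
polyhedron $Q$ with $P^1\cup P^2\subseteq Q\subseteq E$ has a description of
size $\sigma_1+\sigma_2+O(m)$.
\end{lemma}

Let $L$ be the least integer with $2^L>C$. A \emph{cell} is an interval
$I=[\alpha,\alpha+W)\subseteq[0,2^L)$ such that $W\in\{1,2,4,\dots,2^L\}$, $W$
divides $\alpha$, and $\V_I=\V\cap I$ is nonempty. Its \emph{children} are
those of its two halves that are cells. We define
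\begin{gather*}
  d_i^I(\nu)=\min\{d_i(\nu),4W\},\qquad
  N_I=\{i\in N:\alpha-4W<a_i<\alpha+W\},\\
  \gamma_I=\min\{\Gamma,|N_I|\},\qquad \mu_I=|N_I|+|\V_I| .
\end{gather*}
If $i\notin N_I$, then $d_i^I$ is constant on $I$, with value $0$ or
$\min\{d_i,4W\}$. For a child $J$ of $I$, we have $N_J\subseteq N_I$. For each
width, an item belongs to $N_I$ for at most five cells $I$, and thus
\begin{equation}\label{eq:total}
  \sum_I\mu_I\le(L+1)(5n+|\V|)=O(n\log C).
\end{equation}

For $x\in[0,1]^{N_I}$ and $y\in\R_{\ge0}^{\gamma_I}$, let
\[
  z_I(\nu)=\big((d_i^I(\nu)x_i)_{i\in N_I},\,y\big).
\]
The vector $y$ will summarize the items outside $N_I$. Consider the polyhedron
\[
  E_I=\big\{(x,y,h)\in[0,1]^{N_I}\times\R_{\ge0}^{\gamma_I}\times\R^{\V_I}:\
  h_\nu\ge T_{\gamma_I}(z_I(\nu)),\ \nu\in\V_I\big\}.
\]
A point of $E_I$ is \emph{binary} if $x$ is. A binary point is \emph{crowded}
if, for some $\nu\in\V_I$, more than $\gamma_I$ entries of $z_I(\nu)$ exceed
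$2W$.

\begin{lemma}\label{lem:crowded}
For every cell $I$, there is a nonempty polyhedron $P_I^1\subseteq E_I$ that
contains all crowded points of $E_I$ and has a description of size
$O(\mu_I\log n\log C)$.
\end{lemma}

\begin{proof}
Give each $i\in N_I$ the ramp with breakpoint and height
\[
  \tau_i=\min\{b_i,a_i+4W,\alpha+W\}\ge a_i,\qquad
  e_i=(\tau_i-a_i)x_i+W(1-x_i)\ge0 .
\]
Give each entry $y_j$ a ramp with breakpoint $\alpha$ and height $y_j$. This
ramp equals $y_j$ on $I$. Let $P_I^1$ be the set of all $(x,y,h)$ with
$x\in[0,1]^{N_I}$, $y\ge0$, and $h_\nu\ge T_{\gamma_I}(r(\nu))$ for all
$\nu\in\V_I$. Clearly, it is nonempty.

Order the ramps by their breakpoints, which are constants. By
Proposition~\ref{prop:ramp}, the conditions on $h$ hold if and only if some
$s\in\Ramp_{\gamma_I,\tau}(e)$ satisfies
\[
  h_\nu-s_0+\sum_i(\tau_i-\nu)^+\ge\sum_{l\ge1}(s_l-\nu)^+,\qquad\nu\in\V_I,
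\]
where the first sum ranges over all ramps. Since $e$ is affine in $(x,y)$,
Lemma~\ref{lem:hinge} gives a description of the stated size.

For $i\in N_I$ and $\nu\in I$, we have $d_i^I(\nu)=(\min\{\tau_i,\nu\}-a_i)^+$
and
\[
  r_i(\nu)=x_i\big(\min\{\tau_i,\nu\}-a_i\big)
  +(1-x_i)\big(W-(\tau_i-\nu)^+\big).
\]
The last factor lies in $[0,W]$ because $\tau_i\le\alpha+W$. Hence,
$r(\nu)^+\ge z_I(\nu)$, which proves $P_I^1\subseteq E_I$.

Now consider a crowded point. The vectors $r(\nu)^+$ and $z_I(\nu)$ differ only
in entries with $x_i=0$, and there both lie in $[0,W]$. All entries of $z_I$
are $1$-Lipschitz in $\nu$. Thus, for \emph{every} $\nu\in I$, more than
$\gamma_I$ entries of $z_I(\nu)$ exceed $W$. It follows that
$T_{\gamma_I}(r(\nu))=T_{\gamma_I}(z_I(\nu))$, so the point lies in $P_I^1$.
\end{proof}

To keep the remaining constraints sparse, we note that equations of the form
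\begin{equation}\label{eq:sparse}
  g_\nu=\sum_{i=1}^m\min\{\theta_i,\nu\}x_i,\qquad\nu\in V,
\end{equation}
with constants $\theta_i$ have a description of size $O(m+|V|)$. Indeed, order
the $\theta_i$ increasingly and introduce running sums for all prefixes of
$(\theta_ix_i)_i$ and all suffixes of $(x_i)_i$. Each $g_\nu$ is then one
prefix sum plus $\nu$ times one suffix sum.

\begin{proposition}\label{prop:cells}
For every cell $I$, there is a polyhedron $Q_I\subseteq E_I$ that contains all
binary points of $E_I$ and has a description of size
$O(\log n\log C\sum_{J\subseteq I}\mu_J)$. Here, the sum ranges over the cells
contained in $I$.
\end{proposition}

\begin{proof}
We use induction on the width $W$. If $W=1$, then $|\V_I|=1$, and
\eqref{eq:dual} describes $Q_I=E_I$ with size $O(\mu_I)$.

Let $W\ge2$. For a child $J$ of $I$ and $\nu\in\V_J$, define
\begin{gather*}
  v(\nu)=(d_i^J(\nu)x_i)_{i\in N_J},\qquad
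  u^J=\big((d_i^J(\nu)x_i)_{i\in N_I\setminus N_J},\,y\big),\\
  g_\nu=\sum_{i\in N_I}\big(d_i^I(\nu)-d_i^J(\nu)\big)x_i .
\end{gather*}
The vector $u^J$ does not depend on $\nu\in\V_J$ and has at least $\gamma_I$
entries. Let $\kappa_J=\gamma_I-\gamma_J\ge0$. Let $P_I^2$ be the polyhedron in
$(x,y,h)$ described by $x\in[0,1]^{N_I}$, $y\ge0$, and, for each child $J$,
\begin{equation}\label{eq:descend}
\begin{gathered}
  \hat u^J\in\Sort(u^J),\qquad
  y^J=(\hat u^J_{\kappa_J+1},\dots,\hat u^J_{\gamma_I}),\qquad
  (x_{N_J},y^J,h^J)\in Q_J,\\
  h_\nu\ge g_\nu+\hat u^J([\kappa_J])+h^J_\nu,\qquad\nu\in\V_J .
\end{gathered}
\end{equation}
We show that $P_I^2\subseteq E_I$ and that $P_I^2$ contains all binary points
of $E_I$ that are not crowded. This follows from two inequalities.

First, up to order, $(v(\nu),u^J)$ arises from $z_I(\nu)$ by lowering entries
by a total of $g_\nu$. Hence,
\begin{equation}\label{eq:cut}
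  T_{\gamma_I}(z_I(\nu))\le g_\nu+T_{\gamma_I}(v(\nu),u^J).
\end{equation}
Equality holds at binary points that are not crowded. Indeed, each lowered
entry then drops from a value above $2W$ to exactly $2W$. A set of $\gamma_I$
largest entries of $z_I(\nu)$ contains all entries above $2W$, so it is still a
set of $\gamma_I$ largest entries after the change.

Second, for $0\le j\le\gamma_J$, Lemma~\ref{lem:sort}(i) and $u^J\ge0$ give
\[
  T_{\gamma_I-j}(u^J)\le\hat u^J([\gamma_I-j])
  \le\hat u^J([\kappa_J])+T_{\gamma_J-j}(y^J).
\]
Equality holds if $\hat u^J$ is the nonincreasing rearrangement of $u^J$. A set
of at most $\gamma_I$ entries of $(v(\nu),u^J)$ contains at most
$\min\{\gamma_I,|N_J|\}=\gamma_J$ entries of $v(\nu)$. Adding $T_j(v(\nu))$ and
maximizing over $j$ therefore yields
\begin{equation}\label{eq:window}
  T_{\gamma_I}(v(\nu),u^J)\le\hat u^J([\kappa_J])+T_{\gamma_J}(v(\nu),y^J),
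\end{equation}
again with equality for the nonincreasing rearrangement.

Since $Q_J\subseteq E_J$, every solution of \eqref{eq:descend} has
$h_\nu^J\ge T_{\gamma_J}(v(\nu),y^J)$. With \eqref{eq:cut} and
\eqref{eq:window}, this proves $P_I^2\subseteq E_I$. Conversely, take a binary
point of $E_I$ that is not crowded. Let $\hat u^J$ be the nonincreasing
rearrangement of $u^J$ and set $h^J_\nu=T_{\gamma_J}(v(\nu),y^J)$. Then
$(x_{N_J},y^J,h^J)$ is a binary point of $E_J$, so it lies in $Q_J$. Both
inequalities are tight, and hence the point lies in $P_I^2$. In particular,
$P_I^2$ contains the origin and is nonempty.

Lemma~\ref{lem:balas}, applied to $P_I^1$ and $P_I^2$, now gives $Q_I$. For the
size, note that
\[
  d_i^I(\nu)-d_i^J(\nu)=\min\{b_i,a_i+4W,\nu\}-\min\{b_i,a_i+2W,\nu\},
\]
so the $g_\nu$ are differences of sums of the form \eqref{eq:sparse}. The size
of the description of $Q_I$ thus exceeds the total size for its children by
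$O(\mu_I\log n\log C)$, with an absolute constant.
\end{proof}

\begin{theorem}\label{thm:multi}
Let all $a_i$ and $b_i$ be integers in $[0,C]$, and let $I_0=[0,2^L)$. The
system
\begin{equation}\label{eq:multi}
  (x,0,h)\in Q_{I_0},\qquad
  \eta\ge\sum_{i\in N}\min\{a_i,\nu\}x_i+h_\nu-k\nu,\quad\nu\in\V,
\end{equation}
can be written as a formulation of size $O(n\log n\log^2C)$. Each of its
solutions, including those with fractional $x$, satisfies $\eta\ge\bLP(x)$.
Hence, for every relaxation of $X$ in $[0,1]^n$, its LP bound is at least that
of the extended formulation~\eqref{eq:extended}.
\end{theorem}

\begin{proof}
We have $N_{I_0}=N$, $\V_{I_0}=\V$, $\gamma_{I_0}=\Gamma$, and
$d^{I_0}(\nu)=d(\nu)$. By Proposition~\ref{prop:cells}, every solution
satisfies $h_\nu\ge T_\Gamma(d(\nu)\circ x)$ for all $\nu\in\V$, and thus
$\eta\ge\bLP(x)$. If $x$ is binary, the choice $h_\nu=T_\Gamma(d(\nu)\circ x)$
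is allowed. By \eqref{eq:threshold}, the system is therefore a formulation. Its
size follows from Proposition~\ref{prop:cells}, \eqref{eq:total}, and
\eqref{eq:sparse}.
\end{proof}

For real data, combining the two formulations keeps the model exact and loses
arbitrarily little in the LP bound.

\begin{corollary}
For arbitrary real data and $\varepsilon\in(0,1)$, there is a formulation of
size $O(n\log n\log^2(n/\varepsilon))$ all of whose solutions satisfy
$\eta\ge\bLP(x)-\varepsilon\max_ib_i$.
\end{corollary}

\begin{proof}
We may assume $b_1>0$. Round all $a_i$ and $b_i$ down to multiples of
$\delta=\varepsilon b_1/n$. Apply Theorem~\ref{thm:multi} to the rounded data,
measured in units of $\delta$, and add the resulting system to
\eqref{eq:sorting}. Rounding down does not increase $\beta$, so the combined
system is a formulation. Rounding lowers each $\Phi(x,\nu)$, and hence
$\bLP(x)$, by at most $n\delta$.
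\end{proof}

Table~\ref{tab:sizes} compares the three formulations.

\begin{table}[ht]
\centering
\caption{Worst-case sizes. None of the formulations has additional integer
variables. The last column compares the LP bound with that
of~\eqref{eq:extended}.}
\label{tab:sizes}
\begin{tabular}{llll}
\toprule
formulation & size & recovery costs & LP bound\\
\midrule
extended \eqref{eq:extended} & $\Theta(n^2)$ & real & --\\
sorting-based \eqref{eq:sorting} & $O(n\log(k+\Gamma+2))$ & real & can be weaker\\
multiscale \eqref{eq:multi} & $O(n\log n\log^2C)$ & integer, $\le C$ & never weaker\\
\bottomrule
\end{tabular}
\end{table}

\section{Solving the Adversarial Problem}
\label{sec:adv}

The threshold-based branch-and-cut and column-and-constraint generation methods
of \citet{BBL26} evaluate $\Phi(x,\nu)$ at binary points $x$ by solving one
subproblem per threshold. A full evaluation thus takes at least quadratic time
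in the worst case. The certificate~\eqref{eq:certificate} yields all values at
once.

\begin{theorem}\label{thm:adv}
For $x\in\{0,1\}^n$, the values $\Phi(x,\nu)$ for all $\nu\in\V$, the value
$\beta(x)$, and a worst-case scenario can be computed with $O(n\log n)$
arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Let $\tau=b$, $\gamma=\Gamma$, and $e=d\circ x$, so that
$r_i(\nu)^+=(\min\{e_i,\nu-a_i\})^+$. Sort the items so that
$a_{\pi(1)}\le\dots\le a_{\pi(n)}$. Using a heap, compute
$w_j=(e_{\pi(1)},\dots,e_{\pi(j)})_{[\Gamma+1]}$ for all $j\in N$. For $\xi>0$,
the function $w(\cdot)$ from the proof of Proposition~\ref{prop:ramp} satisfies
$w(\nu)\ge\xi$ if and only if more than $\Gamma$ items have $e_i\ge\xi$ and
$a_i\le\nu-\xi$. Hence,
\[
  w(\nu)=\Big(\max_{j\in N}\min\{w_j,\nu-a_{\pi(j)}\}\Big)^+ .
\]
The first argument of the minimum is nondecreasing in $j$ and the second is
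nonincreasing. Binary search thus gives each $w(b_i)$ in $O(\log n)$ time, and
we obtain $p$ from~\eqref{eq:certificate}.

Let $\hat p$ and $\hat q$ be the nonincreasing rearrangements of $p$ and $b-p$,
and define $s$ by the second line of \eqref{eq:ramp}. These rearrangements
satisfy the inequalities of Lemma~\ref{lem:sort}(i), so the proof of
Proposition~\ref{prop:ramp} gives equality in \eqref{eq:minmax}. After
substituting this equality into \eqref{eq:phi}, all values $\Phi(x,\nu)$ follow
by sorting and taking running sums. Their maximum is $\beta(x)$. For a
maximizer $\nu$, the indices of $\Gamma$ largest entries of $d(\nu)\circ x$
form a scenario whose cost after recovery is at least $\Phi(x,\nu)$ by
\eqref{eq:dual}. It is therefore a worst-case scenario.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Allowing $k$ deletions enlarges a $0$--$1$ model with budgeted uncertainty by
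at most a factor of order $\log(k+\Gamma+2)$. For polynomially bounded integer
costs, a polylogarithmic factor suffices even if the LP bound of the quadratic
formulation has to be kept.

Our bounds are asymptotic, and we have not tested the formulations
computationally. The sorting networks of \citet{AKS83} have very large
constants. An implementation would use those of \citet{Bat68}, which cost a
further factor of $\log(k+\Gamma+2)$ in Theorem~\ref{thm:sorting} and of
$\log n$ in Theorem~\ref{thm:multi}. Two theoretical questions remain open. We
do not know whether size $O(n)$ is possible for all $k$ and $\Gamma$, or
whether the dependence on $C$ in Theorem~\ref{thm:multi} can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:sort}}
\label{app:sort}

A \emph{comparator} acts on two positions $i<j$ of a vector. It puts the larger
entry in position $i$ and the smaller one in position $j$. By \citet{AKS83},
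there is a fixed sequence of $O(m\log m)$ comparators, called a sorting
network, that sorts every vector in $\R^m$ into nonincreasing order.

We first construct a sequence of $O(m\log(K+1))$ comparators that sorts the
incidence vector of every $K$-close set. If $m\le2K$, we take a sorting
network. Otherwise, we divide $[m]$ into consecutive blocks $B_1,\dots,B_t$ of
size $K$, of which the last may be shorter. The first sweep applies a sorting
network to $B_u\cup B_{u+1}$ for $u=1,\dots,t-1$. The second sweep does the
same from right to left, with blocks counted from the right end. Each sweep has
$O(m\log(K+1))$ comparators.

Let $A\subseteq[P]$ with $|A|\ge P-K$. Comparators move ones only to the left.
Thus all ones stay in $[P]$, and $[P]$ always contains at most $K$ zeros.
Suppose that $B_1,\dots,B_{u-1}$ contain only ones before step $u$ of the first
sweep. If $P>(u+1)K$, then $B_u\cup B_{u+1}$ contains at least $K$ ones, and
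step $u$ fills $B_u$ with ones. If $P\le(u+1)K$, which is the case for $u=t-1$
at the latest, then step $u$ sorts the whole vector. Later comparators leave it
unchanged.

Now let $[P]\subseteq A$ with $|A|\le P+K$. Leading ones never move, so the
vector is still of this form after the first sweep. Reversing the positions and
exchanging zeros and ones turns the second sweep into the situation just
treated. Hence, this vector is sorted as well.

Following \citet{Goe15}, we replace each comparator with inputs $\xi,\xi'$ by
two new output variables $\zeta$ (left) and $\zeta'$ (right) subject to
\[
  \zeta+\zeta'=\xi+\xi',\qquad\zeta\ge\xi,\qquad\zeta\ge\xi' .
\]
The initial vector is $v$ and the final one is $\hat v$. The exact outputs of
the comparators are feasible, which proves (ii).

For (i), take any solution and run the incidence vector of $A$ through the
exact comparators alongside it. The inner product of the two current vectors
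never decreases. Indeed, if the two bits at a comparator agree, their
contribution is unchanged. If they differ, it changes from $\xi$ or $\xi'$ to
$\zeta$. The inner product starts at $v(A)$ and ends at
$\hat v_1+\dots+\hat v_{|A|}$. \qed

\section{Proofs of Lemmas~\ref{lem:hinge} and~\ref{lem:balas}}
\label{app:hinge}

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
Write $V=\{\nu_0>\dots>\nu_\rho\}$ and $\delta_l=\nu_0-\nu_l$. After shifting
all $s_j$ by $\nu_0$, we have to describe the conditions
\begin{equation}\label{eq:hinge}
  h_l\ge\sum_{j=1}^m(s_j+\delta_l)^+,\qquad l=0,\dots,\rho,
\end{equation}
for integers $0=\delta_0<\dots<\delta_\rho\le W$.

\emph{Step 1: $\delta_l=l$.} Denote the polyhedron \eqref{eq:hinge} by
$\mathcal H$ in this case. We use the index shift that interleaves a partition
with its conjugate; cf.\ \citet[Chapter~I, (1.7)]{Mac95}. Consider the system
\begin{gather*}
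  g\le h,\qquad\hat s\in\Sort(s),\qquad
  v=\big((\hat s_j-j)_{j\in[m]},\,(g_{l-1}-g_l-l)_{l\in[\rho]}\big),\\
  \hat v\in\Sort(v),\qquad
  \hat v([t])+\tbinom{t+1}{2}\le g_0,\quad t=0,\dots,m+\rho .
\end{gather*}
With running sums for $\hat v([t])$, its size is $O(\mu\log(\mu+1))$. Let
$A_{jl}$ consist of the first $j$ positions of the first part of $v$ and the
first $l$ positions of the second part. Since
$\binom{j+l+1}{2}-\binom{j+1}{2}-\binom{l+1}{2}=jl$, we have
\begin{equation}\label{eq:conjugate}
  v(A_{jl})+\tbinom{j+l+1}{2}-g_0=\hat s([j])+jl-g_l .
\end{equation}
In any solution, the left-hand side is nonpositive by Lemma~\ref{lem:sort}(i).
Using that lemma once more, we obtain
\[
  h_l\ge g_l\ge\max_{0\le j\le m}\{\hat s([j])+jl\}\ge\sum_{j=1}^m(s_j+l)^+ .
\]

Conversely, let $(s,h)\in\mathcal H$. Set $g_l=\sum_j(s_j+l)^+$, and let
$\hat s$ and $\hat v$ be the nonincreasing rearrangements. Since $g_l$ is
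convex in $l$, both parts of $v$ are nonincreasing. Thus each $\hat v([t])$
equals $v(A_{jl})$ for some $j,l$ with $j+l=t$. The right-hand side of
\eqref{eq:conjugate} is nonpositive, so all constraints hold. Hence, the system
describes $\mathcal H$.

\emph{Step 2: general $\delta$.} Let $B=\lfloor\log_2W\rfloor$. For
$u\in\{0,\dots,B\}$, let $\delta_l^u\in\{0,\dots,\rho\}$ be the number of
indices $i\in[l]$ for which the binary digit of weight $2^u$ in
$\delta_i-\delta_{i-1}$ is one. Then $\delta_l=\sum_u2^u\delta_l^u$, and each
$\delta_l^u$ is nondecreasing in $l$. We claim that \eqref{eq:hinge} is
described by
\[
  (s^u,h^u)\in\mathcal H\ \text{ for all }u,\qquad
  s=\sum_{u=0}^B2^us^u,\qquad
  h_l\ge\sum_{u=0}^B2^uh^u_{\delta_l^u}\ \text{ for all }l .
\]
This system has the required size. It implies \eqref{eq:hinge} because
\begin{equation}\label{eq:subadd}
  (s_j+\delta_l)^+\le\sum_{u=0}^B2^u(s_j^u+\delta_l^u)^+ .
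\end{equation}

For the converse, it suffices to split each $s_j$ so that \eqref{eq:subadd} is
tight for all $l$. If $-s_j=(1-\lambda)\delta_{i-1}+\lambda\delta_i$ for some
$i\in[\rho]$ and $\lambda\in[0,1]$, set
$-s_j^u=(1-\lambda)\delta^u_{i-1}+\lambda\delta_i^u$. Otherwise, let
$\delta_i$, with $i\in\{0,\rho\}$, be the endpoint nearest to $-s_j$. Set
$s_j^u=-\delta_i^u$ for $u\ge1$ and $s_j^0=-\delta_i^0+s_j+\delta_i$. In both
cases, $s_j=\sum_u2^us_j^u$. By monotonicity, for each $l$ the numbers
$s_j^u+\delta_l^u$, $u=0,\dots,B$, are either all nonnegative or all
nonpositive. Thus \eqref{eq:subadd} is tight.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balas}]
For $u=1,2$, let $P^u$ be described by $A^uz+B^uy\le c^u$, where some rows may
be equations. Let $Q$ be the polyhedron in $z$ described by
\[
  z=z^1+z^2,\qquad\lambda_1+\lambda_2=1,\qquad\lambda\ge0,\qquad
  A^uz^u+B^uy^u\le\lambda_uc^u,\quad u=1,2 .
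\]
Right-hand sides are counted in the size, so this system has size
$\sigma_1+\sigma_2+O(m)$. Choosing $\lambda$ as a unit vector shows
$P^1\cup P^2\subseteq Q$. If $\lambda_u>0$, then $z^u/\lambda_u\in P^u$. If
$\lambda_u=0$, then $z^u$ is a recession direction of the nonempty polyhedron
$P^u$, and hence of $E$. In all cases, $z\in E$.
\end{proof}

\end{document}
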